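\documentclass[11pt]{article}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{note}{Note}[section]
\usepackage{amssymb}
\usepackage{amsmath}
\numberwithin{equation}{section}
\newcommand{\K}{{\cal K}}
\newcommand{\M}{{\cal M}}
\newcommand{\Proof}{\noindent{\bf Proof:}\ }

\begin{document}
\begin{center}
{\LARGE\bf A convergent expansion for the distribution}\\[1ex]
{\LARGE\bf of the maximum of a stationary}\\[1ex]
{\LARGE\bf Gaussian ARMA(1, 1) process}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{1cm}

\noindent
{\bf Abstract:}~~Let $M_n$ be the largest of $n$ consecutive values of the stationary process
$X_i-rX_{i-1}=e_i+se_{i-1}$, where $0<r<1$.
Withers and Nadarajah expanded $P(M_n\le x)$ in $n$th powers of the eigenvalues of a non-symmetric kernel,
assuming that the kernel equals its eigenfunction series.
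For normal errors and $s\ne-1$ we prove, with no spectral assumption, that such an expansion converges absolutely
to $P(M_n\le x)$ for every $x$ and every $n\ge1$.
The weights are constants, apart from at most finitely many that are polynomials in $n$.
If the lag one correlation is positive, the eigenvalues are real and the weights are non-negative.
If it is negative, all but finitely many eigenvalues are simple and positive, and we find their exact asymptotics.

Some restriction on the errors is needed.
For any error density with finite moments of all orders the expansion holds as an asymptotic series,
but we give such a density for which, when $x=0$ and $-1<s<-r$, it diverges for every $n$.

\section{Introduction and summary}

Withers and Nadarajah (2020) gave a formula for the exact distribution of the maximum $M_n$ of an ARMA(1,1)
(autoregressive-moving average) process with absolutely continuous errors.
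Their main result, Theorem 3.3, has the form
\begin{equation}
u_n=P(M_n\le x)=\sum_j B_j\lambda_j^n,
\label{wn}
\end{equation}
where $\{\lambda_j\}$ are the eigenvalues of a non-symmetric kernel.
They assume, without verifying it, that the kernel has a diagonal Jordan form, that is, equals the sum of its eigenfunction series.
For a non-symmetric kernel this does not follow from the eigenvalues being distinct.
The present paper proves the expansion for normal errors and shows that it can fail for other errors.

Most other work, under the name of persistence, concerns the first term of (\ref{wn}).
Aurzada, Mukherjee and Zeitouni (2021) identified $\lim u_n^{1/n}$ for classes of AR and MA processes.
Hinrichs, Kolb and Wachtel (2020) obtained $u_n\sim B\lambda^n$ for a class of AR(1) processes.
Aurzada et al.\ (2024) expanded the leading eigenvalue for a Gaussian MA(1) process in powers of its coefficient.
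For MA(1) processes with uniform or Laplace errors there are explicit generating functions and sharp asymptotics:
see Aurzada and Raschel (2025) and Aurzada and Worf (2026).
A full expansion is immediate when the operator is self-adjoint, as for a Gaussian AR(1) process (Aurzada and Kettner, 2019)
or the sequence $e_i+e_{i-1}$ (Majumdar and Dhar, 2001).
We know of no earlier proof of convergence for the non-symmetric kernels of Gaussian ARMA(1,1) processes.

Throughout, the errors $e_i$ are independent with common density $f$, $0<r<1$, and the process is stationary.
So
\[
X_i=Y_i+sY_{i-1},\qquad Y_i=\sum_{k\ge0}r^ke_{i-k},\qquad M_n=\max_{1\le i\le n}X_i .
\]
Let $\nu$ be the density of $Y_0$, and put $M_0=-\infty$.
Since $\{Y_i\}$ is a Markov chain,
\begin{equation}
u_n=\int\nu\,\K^n1,\quad
\K h(y)=\int K(y,z)h(z)dz,\quad
K(y,z)=f(z-ry){\bf 1}(z+sy\le x).
\label{K}
\end{equation}
We study the expansion
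\begin{equation}
u_n=\sum_\lambda b_\lambda(n)\lambda^n,\qquad b_\lambda(n)\lambda^n=\int\nu\,\K^nP_\lambda1,
\label{exp}
\end{equation}
where $\lambda$ runs over the distinct non-zero eigenvalues of $\K$ and $P_\lambda$ is the Riesz projection.
Each $b_\lambda$ is a polynomial.
For a simple eigenvalue it is the product of the $\nu$-means of the biorthonormal left and right eigenfunctions.

The kernel (\ref{K}) lives on $R$, while that of Withers and Nadarajah lives on $R^2$.
This choice does not affect the question of convergence.
Indeed, $b_\lambda(n)\lambda^n$ is the residue at $\lambda$ of the continuation of $z^n\sum_ku_kz^{-k-1}$,
so the non-zero terms are determined by the sequence $\{u_k\}$.

In Section 2, we show that (\ref{exp}) is an asymptotic series whenever $f$ has all its moments, and that it may diverge for all $n$.

The remaining sections take $f=\phi$, the standard normal density.
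The lag one correlation has the sign of $(r+s)(1+rs)$, and it is enough to treat $|s|\le1$.
In Section 3, we prove (\ref{exp}) for $-r<s\le1$ by finding an inner product that makes the problem symmetric.
The harder range is $-1<s<-r$.
For it we need the asymptotics of polynomials orthogonal for a complex weight, which are derived in Section 4.
In Section 5, we use them to prove (\ref{exp}) in this range, together with
\begin{equation}
\lambda_j\sim
\phi\left(\frac{(1-r)x}{1-q}\right)
\left\{\frac{q(1-q^2)}{(q-r)(1-rq)}\right\}^{1/2}\frac{q^j}{\sqrt j},
\qquad q=-s,
\label{asym}
\end{equation}
as $j\to\infty$.
Our main result, Corollary 5.1, collects the cases:
{\it for normal errors, $0<r<1$ and $s\neq-1$, the series (\ref{exp}) converges absolutely to $u_n$ for all $x$ and all $n\ge1$.}
This is false when $s=-1$ and $x\le0$.

Non-zero eigenvalues are listed as $\lambda_0,\lambda_1,\ldots$ by decreasing modulus, with algebraic multiplicity.
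In estimates, $c$ and $C$ are positive constants that may change from line to line.

\section{The case of a general density}

The first theorem is a routine use of quasi-compactness on a weighted space, in the manner of Hinrichs, Kolb and Wachtel (2020).

\begin{theorem}
Suppose that $E|e_0|^m<\infty$ for some $m>0$.
Let $\K$ act on the Borel functions with norm $\sup_y|h(y)|(1+|y|)^{-m}<\infty$.
For any $s$, $x$ and $\theta>r^m$, there are finitely many eigenvalues with $|\lambda|\ge\theta$, and
\[
u_n=\sum_{|\lambda|\ge\theta}b_\lambda(n)\lambda^n+O(\theta^n).
\]
If all moments are finite, this gives an expansion for every $\theta>0$.
\end{theorem}

\Proof
The map $y\mapsto K(y,\cdot)$ is continuous into $L_1((1+|z|)^mdz)$.
So ${\bf 1}(|y|\le a)\K$ is compact by the Arzel\`a--Ascoli theorem.
The norm of ${\bf 1}(|y|>a)\K$ is at most $E\{r+(1+|e_0|)/(1+a)\}^m$, which tends to $r^m$ as $a\to\infty$.
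Hence the spectrum in $|\lambda|\ge\theta$ consists of finitely many eigenvalues of finite multiplicity.
On the complementary spectral subspace, $\K^n$ has norm $O(\theta^n)$.
Finally, $h\mapsto\int\nu h$ is bounded since $E|Y_0|^m<\infty$.
$\Box$\\

In the next theorem, the restriction of $\K$ to $(-\infty,0]$ is equivalent to a multiple of the operator
$h\mapsto\int_0^{y^q}h$ on $(0,1)$, whose eigenvalues were found by Domanov (2013).
The divergence comes from the upper tail of $f$.

\begin{theorem}
Let $0<r<q<1$, $s=-q$ and $x=0$.
Let $f(t)=e^t/3$ for $t\le0$ and $f(t)=e^{-\sqrt t}/3$ for $t>0$.
Then the asymptotic series of Theorem 2.1 is $\sum_jB_j\lambda_j^n$, where
\[
\lambda_j=\frac{1-q}{3(1-r)}\,q^j
\]
and the $B_j$ are constants with $|B_j|^{1/j}\to\infty$.
So it diverges for every $n$, and $u_n$ has no absolutely convergent representation (\ref{wn}) with $\lambda_j\to0$, even for large $n$.
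\end{theorem}

\Proof
Here $M_n\le0$ means that $Y_i\le qY_{i-1}$ for $1\le i\le n$.
On this event a path that enters $(-\infty,0]$ stays there.
Set $a=(q-r)/(1-r)$ and $(a;q)_n=\prod_{k=0}^{n-1}(1-aq^k)$.
For $y\le0$ and $\beta>0$, $\K$ maps $e^{(\beta-1)y}$ to $e^{(q\beta-r)y}/(3\beta)$.
By induction,
\begin{equation}
\K^n1(y)=\frac{\lambda_0^n}{(a;q)_n}\exp\left\{\frac{a(1-q^n)y}{1-a}\right\},\qquad y\le0.
\label{neg}
\end{equation}
We split the paths into three classes.

Paths with $Y_0\le0$ contribute $\lambda_0^nF(q^n)$ to $u_n$, where
\[
F(t)=\frac{(at;q)_\infty}{(a;q)_\infty}\int_{-\infty}^0e^{a(1-t)y/(1-a)}\nu(y)dy=\sum_jF_jt^j .
\]
As $F$ is bounded and analytic in $|t|<1$, the $F_j$ are bounded.

Paths that stay positive contribute $v_n=P(M_n\le0,\ Y_n>0)$.
For any $\eta>0$, such a path has either $Y_0>\eta q^{-n/2}$ or $0<Y_i\le\eta$ for all $n/2\le i\le n$.
Since $Y_0$ has all moments and $f\le1/3$, it follows that $v_n^{1/n}\to0$.

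For the other paths set $t_k=P(M_k\le0,\ Y_{k-1}>0\ge Y_k)$.
Since $t_k\le v_{k-1}$, the function $\Theta(z)=\sum_{k\ge1}t_kz^k$ is entire.
Given the event defining $t_k$, the variable $-Y_k$ is standard exponential.
By (\ref{neg}) and Euler's series for $(t;q)_\infty$, the chance of surviving $n$ further steps is
\[
\frac{\lambda_0^n}{(aq;q)_n}=\sum_jd_j\lambda_j^n,\qquad
d_j=\frac{(-a)^jq^{j(j+1)/2}}{(q;q)_j(aq;q)_\infty}.
\]
So $\sum u_nz^n$ is meromorphic in the plane, with at most simple poles at the points $1/\lambda_j$, and
\[
B_j=F_j+d_j\Theta(1/\lambda_j).
\]

To bound $t_{j+1}$ below, keep only the paths with $Y_i=q^iU_i$ and $j^2\ge U_0\ge\cdots\ge U_j\ge rj^2/q$.
These fill a volume $q^{j(j+1)/2}\{(1-r/q)j^2\}^{j+1}/(j+1)!$.
On them $0\le e_i\le q^ij^2$, so $\prod_{i=1}^jf(e_i)\ge c^j$.
For large $j$ we also have $\nu(Y_0)\ge ce^{-j}$, because $\nu(y)=Ef(y-rY_{-1})$.
The last step, to $Y_{j+1}\le0$, has probability $e^{-rY_j}/3\ge c$.
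Thus $t_{j+1}\ge(cj)^jq^{j(j+1)/2}$, and
\[
|d_j|\Theta(1/\lambda_j)\ge|d_j|t_{j+1}\lambda_j^{-j-1}\ge(cj)^j .
\]
This gives $|B_j|^{1/j}\to\infty$.
An absolutely convergent representation with $\lambda_j\to0$ would be an asymptotic series,
and so would have these same terms once equal $\lambda_j$ are grouped.
$\Box$

\section{The case of normal errors with positive correlation}

From now on $f=\phi$, and $\K$ acts on $L_2(\nu)$ with inner product $\langle\cdot,\cdot\rangle$.
For a centred normal variable $Y$ and $0<\rho\le1$, the Mehler operator is
$\M_\rho h(y)=Eh(\rho y+(1-\rho^2)^{1/2}Y)$.
On $L_2$ of the law of $Y$ it is self-adjoint, and it multiplies the $j$th Hermite polynomial by $\rho^j$.
The kernel of $\K$ lies between $0$ and that of $\M_r$ on $L_2(\nu)$.
So $\K$ is Hilbert--Schmidt, and Schur's inequality gives
\begin{equation}
\sum_j|\lambda_j|^2\le(1-r^2)^{-1}.
\label{hs}
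\end{equation}

We use the following theorem of Krein (1947) and Lax (1954).
Suppose that a compact operator on a Hilbert space is symmetric for a second, continuous, inner product.
Then it extends to a compact self-adjoint operator on the completion for that inner product,
with the same non-zero eigenvalues and the same eigenvectors for them.
The inner product chosen below is an instance of the reflection positivity of statistical mechanics.

\begin{theorem}
Let $f=\phi$, $0<r<1$ and $-r<s\le1$.
For every $x$, the non-zero eigenvalues of $\K$ are real and have no Jordan blocks, and
\[
u_n=\sum_jB_j\lambda_j^n,\quad n\ge1,\qquad\mbox{where } B_j\ge0,\quad\sum_jB_j\le1 .
\]
The error from keeping only the terms $j<J$ is at most $\{(1-r^2)(J+1)\}^{-n/2}$.
\end{theorem}

\Proof
Set $\rho=(r+s)/(1+rs)$, which lies in $(0,1]$.
Let $Y^*=\rho Y_1+(1-\rho^2)^{1/2}Y$, where $Y$ has density $\nu$ and is independent of the process.
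For real $g$ and $h$,
\[
\langle g,\K\M_\rho h\rangle=E\,g(Y_0){\bf 1}(X_1\le x)h(Y^*).
\]
The variables $Y_0$ and $Y^*$ have the same variance, and both have covariance $(r+s)/(1-r^2)$ with $X_1$.
So the normal vectors $(Y_0,X_1,Y^*)$ and $(Y^*,X_1,Y_0)$ have the same law.
Hence $\K\M_\rho=\M_\rho\K^*$.
That is, $\K^*$ is symmetric for the inner product $[g,h]=\langle\M_\rho g,h\rangle$.
Its eigenvalues are therefore real and have no Jordan blocks.

Choose real eigenfunctions $l_j$ of $\K^*$ that are orthonormal for $[\cdot,\cdot]$.
Since $\M_\rho1=1$, the Krein--Lax theorem and the spectral theorem give
\[
u_n=[\K^{*n}1,1]=\sum_j[1,l_j]^2\lambda_j^n .
\]
Bessel's inequality gives $\sum B_j\le[1,1]=1$.
So the error is at most $|\lambda_J|^n$, and (\ref{hs}) applies.
$\Box$

\section{Orthogonal polynomials for a complex weight}

Let $Z$ be standard normal, and let $h_j$ be the orthonormal Hermite polynomials for $\phi$.
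In this section $w$ is an entire function with simple zeros such that, for some $\kappa>0$,
\begin{equation}
w(z)=\frac{i\kappa}{z}\{1+O(1/|z|)\}\quad\mbox{as }z\to\infty,\quad-\pi/8\le\arg z\le9\pi/8 .
\label{w}
\end{equation}
It has a finite number $k$ of zeros in ${\rm Im}\,z>0$, and we suppose that $k$ is even.
Real zeros are allowed.
For degree $j$ we use the variables
\[
z=\sqrt j\,\zeta,\qquad\zeta=\xi+1/\xi,\qquad|\xi|<1 .
\]
Set
\[
D(\xi)=(1+i\xi)^k(1-i\xi)^{-k-1},\qquad\mbox{so that}\qquad D(\xi)D(1/\xi)=i/\zeta .
\]

\begin{theorem}
For all large $j$, the bilinear form $E\,w(Z)p(Z)\tilde p(Z)$ is non-degenerate on the polynomials of degree less than $j$.
Let $p_j$ be the polynomial orthogonal to these for the form, with the same leading term as $h_j$.
Then, as $j\to\infty$,
\[
\Delta_j=E\,w(Z)p_j(Z)^2\sim\kappa/\sqrt j,\qquad p_j(z)/h_j(z)\to1/D(\xi),
\]
the second limit being uniform on compact subsets of $|\xi|<1$.
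\end{theorem}

\Proof
We use the steepest descent method of Deift and Zhou (1993).
The part that is not standard is near $\zeta=0$, where the rescaled weight develops a singularity.
Write $a^{\sigma_3}={\rm diag}(a,1/a)$ and
\[
L(a)=\begin{pmatrix}1&0\\a&1\end{pmatrix},\quad
J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\quad
N=\frac1{\sqrt{1-\xi^2}}\begin{pmatrix}1&i\xi\\-i\xi&1\end{pmatrix}.
\]
Subscripts $\pm$ denote boundary values from above and below in the $\zeta$ plane.
Then $N_+=N_-J$ on $(-2,2)$.

\medskip\noindent
{\it Step 1: the Riemann--Hilbert problem.}
Set $v(\zeta)=\sqrt j\,w(z)/\kappa$.
Following Fokas, Its and Kitaev (1992), we seek a matrix $\Psi(\zeta)$, analytic off the real line, with
\[
\Psi_+=\Psi_-\begin{pmatrix}1&ve^{-j\zeta^2/2}\\0&1\end{pmatrix},\qquad
\Psi\zeta^{-j\sigma_3}=I+O(1/\zeta)\ \mbox{ as }\zeta\to\infty .
\]
A solution is unique if it exists.
In that case $\Psi_{11}$ is a monic orthogonal polynomial of degree $j$,
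and $\Psi_{12}$ is the Cauchy transform of $\Psi_{11}ve^{-j\zeta^2/2}$.
Existence implies non-degeneracy, since a null polynomial of degree less than $j$, with its transform, could be added to the first row.

Set ${\cal E}=\xi^{-j}e^{j(1+\xi^2)/2}$ and $\chi=\xi^2\exp\{(\xi^{-2}-\xi^2)/2\}$, so that ${\cal E}^2\chi^j=e^{j\zeta^2/2}$.
Then $T=e^{j\sigma_3/2}\Psi{\cal E}^{-\sigma_3}$ must tend to $I$ at infinity, and its jump on $(-2,2)$ is
\begin{equation}
\begin{pmatrix}\chi_+^j&v\\0&\chi_-^j\end{pmatrix}
=L(\chi_-^j/v)\begin{pmatrix}0&v\\-1/v&0\end{pmatrix}L(\chi_+^j/v).
\label{jump}
\end{equation}
On the rest of the line the jump is upper triangular, with unit diagonal and corner entry $v\chi^{-j}$.
For $\xi=e^{-a+it}$ we have $\log|\chi|=\sinh2a\cos2t-2a$.
So, for fixed $b>0$, $\chi\ge e^{c\zeta^2}$ for real $|\zeta|\ge2+b$.
Also $|\chi|\le e^{-c|{\rm Im}\,\zeta|}$ when $|{\rm Re}\,\zeta|\le1$.

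Let $T^0$ be the solution for $v=1$, which is built from Hermite polynomials.
We quote its asymptotics from Deift et al.\ (1999).
Uniformly at a positive distance from $[-2,2]$,
\begin{equation}
T^0=\{I+O(j^{-1}|\zeta|^{-1})\}N .
\label{h1}
\end{equation}
Uniformly in a small fixed neighbourhood of $[-1,1]$,
\begin{equation}
T^0=\{I+O(j^{-1})\}NL(\pm\chi^j),\qquad\pm{\rm Im}\,\zeta>0 .
\label{h2}
\end{equation}

\medskip\noindent
{\it Step 2: an approximate solution $A$.}
Fix a small $b<1/3$.
The lines ${\rm Re}\,\zeta=\pm1$ cut the rectangle $|{\rm Re}\,\zeta|<2+b$, $|{\rm Im}\,\zeta|<b$ into a central box and two side boxes.
Outside the rectangle set $A=ND^{-\sigma_3}$.

In the side boxes $v=(i/\zeta)\{1+O(j^{-1/2})\}$ by (\ref{w}).
Take analytic square roots of $v$ and $i/\zeta$ with ratio near $1$, and set
\[
A=A_0T^0v^{-\sigma_3/2},\qquad A_0=N\{(i/\zeta)^{1/2}/D\}^{\sigma_3}N^{-1}.
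\]
Since $D_+D_-=i/\zeta$, the factor $A_0$ has no jump.
It is $O(|\zeta\mp2|^{-1/2})$ at $\pm2$, and so is analytic there.
Thus $A$ has the jumps required of $T$ in the side boxes.

Let $\Pi$ be the monic polynomial whose roots are the $k$ zeros of $w$ in ${\rm Im}\,z>0$.
In the central box set
\[
\widetilde D=D\,\frac{z^{k+1}w(z)}{i\kappa\Pi(z)}\ \mbox{ for }{\rm Im}\,\zeta>0,\qquad
\widetilde D=D\,\frac{\Pi(z)}{z^k}\ \mbox{ for }{\rm Im}\,\zeta<0 .
\]
As $\zeta\to0$ from above and below, $\xi\to-i$ and $\xi\to i$ respectively.
So the powers of $z$ cancel the pole and the zero of $D$.
Hence $\widetilde D$ is analytic up to the boundary of each half box.
It has no zeros, except that $\widetilde D_+$ vanishes at the real zeros of $w$.
Moreover $\widetilde D_+\widetilde D_-=v$, and $\widetilde D/D=1+O(j^{-1/2})$ on the boundary of the central box.

Choose $\delta>0$ so that the zeros of $w$ in $|{\rm Im}\,z|\le\delta$ are real and more than $\delta$ apart.
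There are finitely many of them.
In the central box set
\[
A=N\widetilde D^{-\sigma_3}\ \mbox{ for }|{\rm Im}\,z|>\delta,\qquad
A=N\widetilde D^{-\sigma_3}L(\pm\chi^j/v)\ \mbox{ for }0<\pm{\rm Im}\,z<\delta .
\]
This has the jump (\ref{jump}), but it has a pole at each real zero $z_0=\sqrt j\zeta_0$ of $w$.

To remove the pole, continue $N$, $\chi$ and $\widetilde D$ from below to the disc $|z-z_0|<\delta/2$.
In its lower half, $A=NL(-\chi^j\widetilde D^2/v)\widetilde D^{-\sigma_3}$.
At $\zeta_0$ we have $|\chi|=1$, $\widetilde D=O(1)$ and $v'=jw'(z_0)/\kappa$.
So $\chi^j\widetilde D^2/v$ has a simple pole there, with residue $\varrho=O(1/j)$.
In the whole disc, multiply $A$ on the left by
\[
W=NL\left(\varrho/(\zeta-\zeta_0)\right)N^{-1},
\]
with $N$ continued from below.
This keeps the jump and removes the pole from the lower half.
It also removes it from the upper half, since the left side of (\ref{jump}) is analytic at $\zeta_0$.
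Now $\det A=1$, and $A$ is bounded for each $j$.

\medskip\noindent
{\it Step 3: the error.}
The problem for $T$ is equivalent to a problem for ${\cal R}=TA^{-1}$, with ${\cal R}\to I$ at infinity and with the following jumps.
\begin{itemize}
\item
On the boundary of the rectangle the jump is $I+O(j^{-1/2})$, by (\ref{h1}) and the estimates for $v$ and $\widetilde D/D$.
\item
On the sides ${\rm Re}\,\zeta=\pm1$, both boundary values of $A$ equal
$\{I+O(j^{-1/2})\}ND^{-\sigma_3}L(\pm\chi^j/v)$, the sign being that of ${\rm Im}\,\zeta$.
This follows from (\ref{h2}), since $|\chi^j|\le1$ there and $|\chi^j|\le e^{-c\sqrt j}$ when $|{\rm Im}\,z|\ge\delta$.
So the jump is $I+O(j^{-1/2})$.
\item
On the segments ${\rm Im}\,z=\pm\delta$ the jump is $NL(\pm\chi^j\widetilde D^2/v)N^{-1}$ or its inverse.
This is $I+O(e^{-c\sqrt j})$, as $\widetilde D^2/v$ is bounded there by a power of $j$.
\item
On the circles $|z-z_0|=\delta/2$ the jump is $W^{\pm1}=I+O(j^{-1/2})$.
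\item
On the real half lines $|\zeta|>2+b$ the jump is $I+O(e^{-cj\zeta^2})$.
\end{itemize}
So the jump differs from $I$ by $O(j^{-1/2})$ in $L_1\cap L_\infty$.
The contour consists of a bounded number of segments, half lines and circles.
Its Cauchy operators are therefore bounded on $L_2$ uniformly in $j$ (David, 1984).
For large $j$ the singular integral equation for ${\cal R}$ is thus solved by a Neumann series, as in Deift et al.\ (1999).
This gives ${\cal R}=I+O(j^{-1/2}|\zeta|^{-1})$ at a positive distance from the rectangle.
The estimate holds up to the half lines, because their jumps are analytic and they may be displaced.

Thus $T$ exists, and equals ${\cal R}ND^{-\sigma_3}$ outside the rectangle.
Since $b$ is arbitrarily small, $p_j/h_j=T_{11}/T^0_{11}\to1/D$ as claimed.
Finally, $\sqrt j\Delta_j/\kappa$ is the limit of $T_{12}/T^0_{12}$ as $\zeta\to\infty$,
and the limits of $\zeta T_{12}$ and $\zeta T^0_{12}$ are both $i+O(j^{-1/2})$.
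$\Box$

\begin{theorem}
Write $p_j=\sum_{l=0}^jG_{jl}h_{j-l}$.
For fixed $l$, $G_{jl}$ tends to the coefficient of $\xi^l$ in $1/D(\xi)$.
For each $0<\theta_0<1$, we have $|G_{jl}|\le C\theta_0^{-l}$ for all large $j$ and all $l\le j$.
\end{theorem}

\Proof
Take $\theta_0<\theta_1<1$, and let $\gamma$ be the ellipse $|\xi|=\theta_1$ in the $z$ plane.
We have $h_j=(j^je^{-j}/j!)^{1/2}T^0_{11}{\cal E}$.
By (\ref{h1}) and Theorem 4.1,
\[
|p_j(z)^2e^{-z^2/2}|\le C|\chi|^{-j}\qquad\mbox{on and outside }\gamma .
\]
So real $Z$ outside $\gamma$ contribute $O(e^{-cj})$ to $E|p_j(Z)|^2$.
Inside $\gamma$ we apply the maximum principle.
Since $\theta_1$ is arbitrary and $|\chi|\to1$ uniformly as $|\xi|\to1$, we get
\begin{equation}
E|p_j(Z)|^2\le e^{o(j)} .
\label{crude}
\end{equation}

For non-real $z$ set $Q_j(z)=E\,h_j(Z)/(z-Z)$.
Then $h_jQ_j$ and $Q_{j-1}/Q_j$ are constant multiples of $T^0_{11}T^0_{12}$ and $T^0_{22}/T^0_{12}$.
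At infinity they behave like $1/z$ and $\zeta$.
So (\ref{h1}) gives, uniformly on compact subsets of $0<|\xi|<1$,
\begin{equation}
h_jQ_j\sim\frac{\xi}{\sqrt j(1-\xi^2)},\qquad\frac{Q_{j-1}}{Q_j}\sim\frac1\xi .
\label{Q}
\end{equation}
Now $G_{jl}=E\,p_j(Z)h_{j-l}(Z)$.
Using Cauchy's formula for $Z$ inside $\gamma$, and the Cauchy--Schwarz inequality for $Z$ outside it, we get
\begin{align*}
G_{jl}&=\frac1{2\pi i}\oint_\gamma p_jQ_{j-l}\,dz+O(e^{-cj})\\
&=\frac1{2\pi i}\oint_{|\xi|=\theta_1}\frac{1+o(1)}{D(\xi)}\,\frac{Q_{j-l}}{Q_j}\,\frac{d\xi}\xi+O(e^{-cj}),
\end{align*}
uniformly in $l$.
For fixed $l$, $Q_{j-l}/Q_j\to\xi^{-l}$, which proves the first claim.

Next apply (\ref{Q}) at each degree $m$ with $(1-\eta)j\le m\le j$.
If $\eta$ is small and $j$ is large, it gives $|Q_{m-1}/Q_m|\le1/\theta_0$ on $\gamma$.
This proves the bound for $l\le\eta j$.
For $l>\eta j$ it follows from (\ref{crude}).
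$\Box$

\section{The case of normal errors with negative correlation}

In Theorems 5.1--5.3, $f=\phi$, $s=-q$, $0<r<q<1$, and $x$ is arbitrary.
Set
\[
\theta=\sqrt q,\quad y_*=\frac x{1-q},\quad\mu=(1-r)y_*,\quad
\tau=\left\{\frac{(q-r)(1-rq)}{q(1-q^2)}\right\}^{1/2},\quad\kappa=\frac{\phi(\mu)}\tau,
\]
\[
\alpha=\frac{\mu(1-r)}{1-q},\qquad
g(t)=\phi(\mu)e^{\alpha t-rt^2/(2q)},\qquad
w(z)=\int_0^\infty g(t)e^{i\tau zt}dt .
\]

This $w$ meets the conditions of Section 4.
It is entire, and (\ref{w}) is the standard expansion of the complementary error function:
see equation (7.1.23) of Abramowitz and Stegun (1964).
Integration by parts gives $(\alpha+i\tau z)w+irw'/(q\tau)=-\phi(\mu)$, so the zeros are simple.
Also $w(-\bar z)=\overline{w(z)}$, and $w>0$ on the imaginary axis, so $k$ is even.

Mehler operators now act on $L_2(\phi)$, and $w$ also denotes multiplication by $w$.
Write $(\psi,\tilde\psi)=E\,\psi(Z)\tilde\psi(Z)$.
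A prime on an operator denotes its transpose for this bilinear form.
The next theorem is a Fourier transformation of Hubbard--Stratonovich type.

\begin{theorem}
Set $S=\M_\theta w\M_\theta$.
There are $\psi,\tilde\psi$ in $L_2(\phi)$ with $u_n=(\tilde\psi,S^n\psi)$ for all $n\ge0$.
Also $S$ and $\K$ have the same non-zero eigenvalues, with the same algebraic multiplicities.
\end{theorem}

\Proof
Set $\beta=\tau^2(1-q^2)/2$ and $H(y)=(q-r)\{y^2/(2q)-\mu y/(1-q)\}$.
Comparing coefficients in the exponents gives
\begin{equation}
K(y_*+y,y_*+z)=e^{H(y)-\beta y^2}g(qy-z){\bf 1}(z\le qy)e^{-H(z)} .
\label{fact}
\end{equation}
Define ${\cal F}h(y_*+y)=e^{H(y)}E\,h(Z)e^{-i\tau yZ}$.
Since $\M_q$ is self-adjoint,
\[
E\,\M_qh(Z)e^{-i\tau yZ}=e^{-\beta y^2}E\,h(Z)e^{-i\tau qyZ}.
\]
So (\ref{fact}) and Fubini's theorem give $\K{\cal F}h={\cal F}\M_qwh$ pointwise, for $h$ in $L_2(\phi)$.

Let $\psi_0\phi$ be the normal density with variance $v_0=r(1-q^2)/\{q(1-rq)\}$ and with a complex mean.
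As $0<v_0<1$, $\psi_0$ is bounded.
Since $\tau^2(q^2v_0+1-q^2)=(q-r)/q$, the mean can be chosen so that ${\cal F}\M_q\psi_0=1$.
Next, $\nu(y_*+y)e^{H(y)}$ is integrable, because the coefficient of $y^2$ in its exponent is $-r(1-rq)/(2q)$.
So $\psi_1(z)=\int\nu(y_*+y)e^{H(y)-i\tau yz}dy$ is bounded, and $\int\nu\,{\cal F}h=(\psi_1,h)$.
Hence
\[
u_n=(\psi_1,(\M_qw)^n\M_q\psi_0)=(\M_\theta\psi_1,S^n\M_\theta\psi_0).
\]

For $n\ge2$, the trace of the $n$th power of a Hilbert--Schmidt operator is the cyclic integral of its kernel.
Take indices modulo $n$, and substitute $t_l=qy_{l-1}-y_l$.
By (\ref{fact}),
\[
{\rm tr}\,\K^n=\frac1{1-q^n}\int_{t_1,\ldots,t_n>0}e^{-\beta\sum y_l^2}\prod_lg(t_l)dt_l .
\]
Similarly ${\rm tr}\,S^n={\rm tr}(\M_qw)^n=(1-q^n)^{-1}E\prod_lw(Z_l)$,
where the $Z_l-qZ_{l+1}$ are independent $N(0,1-q^2)$ variables.
Now $\sum t_lZ_l=-\sum y_l(Z_l-qZ_{l+1})$, so $E\exp(i\tau\sum t_lZ_l)=\exp(-\beta\sum y_l^2)$.
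Thus the traces agree for $n\ge2$.
The regularized Fredholm determinants therefore agree, and so do their zeros.
$\Box$\\

Take $j_0$ so large that Theorem 4.1 applies, with $\Delta_j\ne0$, for $j\ge j_0$.
Let $p_0,\ldots,p_{j_0-1}$ be a basis of the polynomials of degree less than $j_0$ that is orthogonal for the form $(p,w\tilde p)$.
Such a basis exists because the form is symmetric and non-degenerate.
For all $j$ set $\Lambda_j=q^j(p_j,wp_j)$.
Then
\begin{equation}
\Lambda_j\ne0,\qquad\Lambda_j\sim\kappa q^j/\sqrt j .
\label{Lam}
\end{equation}
Define the diagonal operator $\Lambda$ by $\Lambda h_j=\Lambda_jh_j$.

\begin{theorem}
The operator $S$ is similar to $\Lambda(I+{\cal C})$, where ${\cal C}$ is compact and $I+{\cal C}$ is invertible.
\end{theorem}

\Proof
Write $\equiv$ for equality modulo compact operators.
For $a(\xi)=\sum a_l\xi^l$ analytic on the closed unit disc, set ${\cal T}(a)h_j=\sum_{l\le j}a_lh_{j-l}$.
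These Toeplitz operators are power series in the backward shift.
So ${\cal T}(a\tilde a)={\cal T}(a){\cal T}(\tilde a)$, and they commute with each other's transposes modulo compact operators.
Suppose that the $l$th diagonal of an upper triangular matrix tends to $a_l$ and is bounded by $c_l$, where $\sum c_l<\infty$.
Then, summing over diagonals, the matrix is bounded and $\equiv{\cal T}(a)$.

Define $V$ on polynomials by $\M_\theta Vh_j=\theta^jp_j$.
For $j\ge j_0$ this says that $Vh_j=\sum_l\theta^lG_{jl}h_{j-l}$.
By Theorem 4.2 with $\theta_0>\theta$, $V$ is bounded and
\[
V\equiv{\cal T}(1/D(\theta\xi)).
\]
The right side is invertible, so $V$ is Fredholm of index zero.
Its range contains all polynomials, so $V$ is invertible.
Orthogonality of the $p_j$ gives $V'SV=\Lambda$.

Next set $a(\xi)=\prod_{l\ge0}D(q^l\theta\xi)$ and $U={\cal T}(a)$.
The function $a$ is analytic and has no zeros in $|\xi|<1/\theta$, and $a(q\xi)=a(\xi)/D(\theta\xi)$.
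The matrix $\widetilde U=\Lambda^{-1}U\Lambda$ has entries $a_l\Lambda_j/\Lambda_{j-l}$.
By (\ref{Lam}) these are bounded by $C|a_l|$ and tend to $a_lq^l$.
So
\[
\widetilde U\equiv{\cal T}(a(q\xi))\equiv UV .
\]
The same argument for $1/a$ shows that $\widetilde U$ is invertible.

We have $\Lambda=U^{-1}\Lambda\widetilde U$, and on transposing, $\Lambda=\widetilde U'\Lambda(U')^{-1}$.
Substituting these in turn into $S=(V')^{-1}\Lambda V^{-1}$ gives $S=V_1\Lambda V_2$, where
\[
V_1=(V')^{-1}U^{-1}\widetilde U'\equiv U^{-1}U',\qquad
V_2=(U')^{-1}\widetilde UV^{-1}\equiv(U')^{-1}U .
\]
Both are invertible, $V_2V_1\equiv I$, and $V_1^{-1}SV_1=\Lambda V_2V_1$.
$\Box$\\

The resolvent estimate in the next proof is the classical one of Keldysh: see Chapter V of Gohberg and Krein (1969).

\begin{theorem}
Let $f=\phi$, $s=-q$ and $0<r<q<1$.
For every $x$, $\K$ has infinitely many eigenvalues, and they satisfy (\ref{asym}).
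For all large $j$, $\lambda_j$ is simple and positive, and the constant weights $B_j=b_{\lambda_j}$ tend to $0$.
The series (\ref{exp}) converges absolutely to $u_n$ for every $n\ge1$.
For all large $J$,
\[
\Big|u_n-\sum_{|\lambda|>\lambda_J}b_\lambda(n)\lambda^n\Big|\le C\lambda_J^n,\qquad n\ge1,
\]
where $C$ does not depend on $n$ or $J$.
\end{theorem}

\Proof
By Theorems 5.1 and 5.2 we may work with $\widetilde S=\Lambda(I+{\cal C})$, and write $u_n=(\tilde\psi,\widetilde S^n\psi)$ with new vectors $\psi,\tilde\psi$.
Fix a small $\epsilon>0$.
Let $z\to0$ subject to $|z-\Lambda_j|\ge\epsilon|\Lambda_j|$ for all $j$.
The diagonal operator $\Gamma=(z-\Lambda)^{-1}\Lambda$ has norm at most $1/\epsilon$, and both it and its adjoint tend strongly to $-I$.
As ${\cal C}$ is compact, $I-\Gamma{\cal C}\to I+{\cal C}$ in norm.
So $z-\widetilde S=(z-\Lambda)(I-\Gamma{\cal C})$ is invertible for small $z$, and
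\[
z(z-\widetilde S)^{-1}=\{(I+{\cal C})^{-1}+o(1)\}(I+\Gamma).
\]
Since $(I+{\cal C})^{-1}-I$ is compact, its product with $I+\Gamma=z(z-\Lambda)^{-1}$ tends to $0$ in norm.
Hence
\begin{equation}
\|(z-\widetilde S)^{-1}-(z-\Lambda)^{-1}\|=o(1/|z|).
\label{res}
\end{equation}

By (\ref{Lam}), for large $j$ this applies on the circles $|z-\Lambda_j|=\epsilon|\Lambda_j|$ and $|z|=\theta|\Lambda_j|$.
So the Riesz projections of $\widetilde S$ and $\Lambda$ for either circle differ by $o(1)$ in norm.
Projections at distance less than $1$ have equal rank.
Thus, counting multiplicity, $\widetilde S$ has exactly one eigenvalue inside the first circle and exactly $j+1$ outside the second.
The former is therefore $\lambda_j$, and it is the only eigenvalue in $\theta|\Lambda_j|<|z|<\theta|\Lambda_{j-1}|$.
It is real, because $K$ is real.
As $\epsilon$ is arbitrary, $\lambda_j\sim\Lambda_j$, which is (\ref{asym}).

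The projection for $\lambda_j$ is within $o(1)$ of the orthogonal projection on $h_j$.
So $B_j=(\tilde\psi,h_j)(h_j,\psi)+o(1)\to0$.
The spectrum inside $|z|=\theta|\Lambda_j|$ contributes to $u_n$ the amount
\[
\frac1{2\pi i}\oint z^n(\tilde\psi,(z-\widetilde S)^{-1}\psi)dz=O(|\Lambda_j|^n),
\]
by (\ref{res}).
For $n\ge1$ this tends to $0$ as $j\to\infty$.
So $u_n$ is the sum of the residues at the non-zero eigenvalues.
These residues are the terms of (\ref{exp}), as noted in Section 1.
Absolute convergence and the error bound follow, since $B_j$ is bounded and $\lambda_{j+1}\le\theta\lambda_j$ for large $j$.
$\Box$

\begin{corollary}
Suppose that the errors are standard normal, $0<r<1$, $s\ne-1$, and the process is stationary.
Then for every $x$ and every $n\ge1$,
\[
P(M_n\le x)=\sum_\lambda b_\lambda(n)\lambda^n .
\]
The series converges absolutely, and all but finitely many $b_\lambda$ are constants.
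For $|s|>1$ the eigenvalues and weights are those for the parameters $(r,1/s)$ and the level $x/|s|$.
\end{corollary}

\Proof
Theorems 3.1 and 5.3 cover $-1<s\le1$, except for $s=-r$.
In that case $\K1$ is the constant $P(e_0\le x)$, and the series has one non-zero term.
By reversibility of $\{Y_i\}$, $\K^*$ has kernel $\phi(z-ry){\bf 1}(y+sz\le x)$.
For $|s|>1$ this is the kernel (\ref{K}) for $1/s$ and $x/|s|$, after changing the signs of $y$ and $z$ if $s<0$.
Finally, $u_n=\int\nu\,\K^{*n}1$.
$\Box$

\begin{note}
For $-1<s\le1$ the process may instead be started from fixed values of $X_0$ and $e_0$.
The expansion, with new weights, then converges absolutely to $P(M_n\le x)$ for $n\ge2$.
The case $s=-r$ is trivial.
Otherwise $P(M_n\le x)=\K^n1(y)$ at $y=(rX_0+se_0)/(r+s)$.
In the proof of Theorem 3.1, write this as $[\K^{*(n-1)}h,1]$ with $h=K(y,\cdot)/\nu$, which is bounded.
In the proof of Theorem 5.1, replace $\psi_1(z)$ by $\exp\{H(y-y_*)-i\tau(y-y_*)z\}$.
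\end{note}

\begin{note}
The condition $s\ne-1$ cannot be dropped.
If $s=-1$ and $x\le0$, the cyclic integral for ${\rm tr}\,\K^n$, $n\ge2$, is over a null set.
So $\K$ has no non-zero eigenvalue, although $u_n>0$.
We have not settled the case $s=-1$, $x>0$, and we have not treated $r\le0$ or $r\ge1$.
\end{note}

\section*{References}
\begin{description}\itemsep0pt
\item Abramowitz, M. and Stegun, I. A. (1964). {\it Handbook of Mathematical Functions}. National Bureau of Standards.
\item Aurzada, F., Bothe, D., Druet, P.-\'E., Kettner, M. and Profeta, C. (2024). Persistence exponents via perturbation theory: MA(1)-processes. arXiv:2407.06870.
\item Aurzada, F. and Kettner, M. (2019). Persistence exponents via perturbation theory: AR(1)-processes. {\it J. Stat. Phys.}, 177. arXiv:1810.09861.
\item Aurzada, F., Mukherjee, S. and Zeitouni, O. (2021). Persistence exponents in Markov chains. {\it Ann. Inst. H. Poincar\'e Probab. Statist.}, 57. arXiv:1703.06447.
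\item Aurzada, F. and Raschel, K. (2025). Persistence probabilities for MA(1) sequences with uniform innovations. arXiv:2507.04427.
\item Aurzada, F. and Worf, V. (2026). MA(1) processes with Laplace innovations conditioned to stay positive. arXiv:2609.08794.
\item David, G. (1984). Op\'erateurs int\'egraux singuliers sur certaines courbes du plan complexe. {\it Ann. Sci. \'Ecole Norm. Sup.}, 17, 157--189.
\item Deift, P., Kriecherbauer, T., McLaughlin, K. T.-R., Venakides, S. and Zhou, X. (1999). Strong asymptotics of orthogonal polynomials with respect to exponential weights. {\it Comm. Pure Appl. Math.}, 52, 1491--1552.
\item Deift, P. and Zhou, X. (1993). A steepest descent method for oscillatory Riemann--Hilbert problems. {\it Ann. of Math.}, 137, 295--368.
\item Domanov, I. (2013). On the spectrum and eigenfunctions of the operator $(Vf)(x)=\int_0^{x^\alpha}f(t)dt$. arXiv:1301.4886.
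\item Fokas, A. S., Its, A. R. and Kitaev, A. V. (1992). The isomonodromy approach to matrix models in 2D quantum gravity. {\it Comm. Math. Phys.}, 147, 395--430.
\item Gohberg, I. C. and Krein, M. G. (1969). {\it Introduction to the Theory of Linear Nonselfadjoint Operators}. American Mathematical Society.
\item Hinrichs, G., Kolb, M. and Wachtel, V. (2020). Persistence of one-dimensional AR(1)-sequences. {\it J. Theoret. Probab.}, 33. arXiv:1801.04485.
\item Krein, M. G. (1947). Compact linear operators on functional spaces with two norms. English translation in {\it Integral Equations Operator Theory}, 30 (1998), 140--162.
\item Lax, P. D. (1954). Symmetrizable linear transformations. {\it Comm. Pure Appl. Math.}, 7, 633--647.
\item Majumdar, S. N. and Dhar, D. (2001). Persistence in a stationary time series. {\it Phys. Rev. E}, 64, 046123.
\item Withers, C. S. and Nadarajah, S. (2020). The distribution of the maximum of an ARMA(1, 1) process. {\it C. R. Math.}, 358, 909--916. First circulated in 2013 as arXiv:1312.7150, whose numbering we use.
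\end{description}

\end{document}
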